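\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\one}{\mathbf{1}}
\newcommand{\cmp}{\mathbin{;}}
\newcommand{\RL}{\mathsf{RL}(\one)}
\newcommand{\Fr}{\mathsf{F}}
\newcommand{\frag}{(\{\one,\cup,\cap\}\cmp\_)}
\newcommand{\rv}[1]{\mathsf{#1}}
\newcommand{\tabrule}[2]{\begin{array}{c}#1\\\hline #2\end{array}}

\title{A Short Proof that Dual Tableaux Decide a Relational Logic
with Restricted Composition and the Universal Relation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Cantone,
Nicolosi Asmundo, and Or{\l}owska that a dual tableau with blocking
decides the $\frag$-fragment of the relational logic $\RL$. Termination
follows from one counting argument. The countermodel of a saturated open
branch is a preimage of the relations written on the branch, and it is
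verified by one induction.

The proof works for every order of rule applications and for all
converse-free terms in which the left argument of each composition is
$\one$ or is built from relational variables by union and intersection.
It covers the original procedure, with blocking tested on the current
branch and the countermodel read from the final one.
\end{abstract}

\section{Introduction}

The logic $\RL$ of binary relations provides a common language for many
non-classical logics, and dual tableaux provide a common proof system for
them \cite{OG}. Since $\RL$ is undecidable, one looks for fragments on
which proof search can be made to stop. Composition with the universal
relation $\one$ is an obstacle: a formula $x(\one\cmp S)y$ sends $S$ to
every object variable, and decomposing $S$ may create further variables.

Cantone, Nicolosi Asmundo, and Or{\l}owska \cite{CNO} overcame this
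obstacle for their $\frag$-fragment by a blocking condition. Their
procedure terminates, proves every valid formula of the fragment, and
returns a finite countermodel for every other one
\cite[Theorems 1--3]{CNO}. It follows an ordering of the variables defined
by ancestry. Termination is obtained from three finiteness lemmas and a
fourth lemma combining weights with decomposition counters. The
countermodel is checked by a nested induction on Boolean normal forms,
which treats literals on the branch and literals supplied by blocking
separately.

Decidability alone also follows from general results. Once $y$ is regarded
as a constant, the fragment translates into two-variable first-order logic
with equality, which has the finite model property \cite{Mor,GKV}. It also
translates into the description logic $\mathcal{ALBO}^{\mathsf{id}}$, whose
tableau procedure \cite{ST} relies on that property for termination. These
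reductions leave the work to the finite model theorem, and they do not show
that the dual tableau stops.

The closest method to ours is the pattern-based blocking of Kaminski and
Smolka for hybrid logics \cite{KS}, extended with Schneider in \cite{KSS};
it is related to subset blocking in description logics \cite{BS}. The
calculi of \cite{KS,KSS} have no union or intersection of relations. They
obtain a model in two stages, first showing that a terminal branch can be
completed by adding edges and then interpreting the completed branch.

In this paper we prove the theorem of \cite{CNO} directly, from two
observations.
\begin{itemize}
\item Label each new variable by the term that creates it and by the set of
terms its parent carries \emph{at that moment}. Blocking prevents a label
from occurring twice on a branch. This gives termination.
\item Describe all reuse of edges by one partial map $f$ on pairs of
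variables, and define the countermodel by taking preimages under $f$.
Preimages commute with union and intersection, so a compound left argument
of a composition is handled exactly like a relational variable.
\end{itemize}
The first observation is the counting argument of pattern-based blocking.
The rules and the blocking condition come from \cite{CNO}, and edges are
copied both there and in \cite{KS,KSS}. Our contribution is the proof that
results from this count and the preimage description. It needs no ordering
of variables, weights, normal forms, or completion stage, and it uses no
external result. It applies to any order of rule applications and to a
slightly larger fragment. Blocking is always tested on the current branch
and the countermodel is read from the final one; Remark~\ref{rem:stale}
shows that \cite{CNO} must be read in this way too.

Section~\ref{sec:logic} fixes the logic, and Sect.~\ref{sec:tools} records
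the fact about preimages. Section~\ref{sec:main} describes the procedure,
proves its termination and correctness, and matches it with the original.
Section~\ref{sec:concl} concludes.

\section{The Logic $\RL$ and its Dual Tableaux}\label{sec:logic}

\emph{Terms} are built from relational variables $\rv p,\rv q,\rv r,\dots$
and the constant $\one$ by complement $-$, union $\cup$, intersection
$\cap$, and composition `$;$'. (The converse operator of $\RL$ will not be
used.) A \emph{formula} is an expression $uRw$, where $R$ is a term and
$u,w$ are object variables. It is a \emph{literal} if $R$ is $\one$,
$-\one$, $\rv r$, or $-\rv r$, for a relational variable $\rv r$.

A \emph{model} $\mathcal M=(U,m)$ consists of a nonempty set $U$ and a
relation $m(\rv r)\subseteq U^2$ for each $\rv r$. We extend $m$ to terms by
putting $m(\one)=U^2$ and giving the operators their usual meaning. The
model and a valuation $v$ of the object variables in $U$ \emph{falsify}
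$uRw$ if $(v(u),v(w))\notin m(R)$. A formula is \emph{valid} if no model and
valuation falsify it.

\begin{table}[t]
\caption{Boolean decomposition rules.}\label{tab:bool}
\[
\begin{array}{rc@{\qquad}rc}
(\cup) & \tabrule{u(R\cup S)w}{uRw,\ uSw} &
({-}\cup) & \tabrule{u(-(R\cup S))w}{u(-R)w \mid u(-S)w}\\[4mm]
(\cap) & \tabrule{u(R\cap S)w}{uRw \mid uSw} &
({-}\cap) & \tabrule{u(-(R\cap S))w}{u(-R)w,\ u(-S)w}\\[4mm]
({-}{-}) & \tabrule{u({-}{-}R)w}{uRw} & &
\end{array}
\]
\end{table}

Table~\ref{tab:bool} lists the Boolean rules; a vertical bar separates
\emph{alternatives}. A model and a valuation falsify the premise of such a
rule if and only if they falsify all formulae of one of its alternatives.
The rules for composition are given in Sect.~\ref{sec:main}.

A \emph{deduction tree} for $xPy$ has sets of formulae as nodes and
$\{xPy\}$ as root. Applying a rule to a leaf appends one successor for each
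alternative, in which that alternative replaces the premise. A branch is
\emph{closed} if one of its nodes contains a formula $u\one w$ or a pair
$uRw$, $u(-R)w$, and it is \emph{open} otherwise. A tree is closed if all
its branches are.

We write $\varphi\in\theta$ if $\varphi$ belongs to \emph{some} node of the
branch $\theta$; this remains true when $\theta$ is extended. The set of
object variables on $\theta$ is denoted by $W_\theta$. A branch is
\emph{falsifiable} if a single model and valuation falsify all its formulae.
A closed branch is not falsifiable.

\section{Positive Terms and Preimages}\label{sec:tools}

A term is \emph{positive} if it is built from relational variables by $\cup$
and $\cap$ only. For a partial map $f$, the preimage $f^{-1}(X)$ is the set
of arguments at which $f$ is defined and takes a value in $X$.

\begin{lemma}\label{lem:pre}
Let $(U_1,m_1)$ and $(U_2,m_2)$ be models and $f$ a partial map from $U_1^2$
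to $U_2^2$. If $m_1(B)=f^{-1}(m_2(B))$ holds for all relational variables
$B$, then it holds for all positive terms $B$. The same is true with
$\subseteq$ in place of $=$.
\end{lemma}
\begin{proof}
Union and intersection are monotone and commute with preimages. \qed
\end{proof}

The literals of a branch $\theta$ determine a model $(W_\theta,h_\theta)$,
where
\[
h_\theta(\rv r)=\{(u,w) : u(-\rv r)w\in\theta\}.
\]
Thus $h_\theta(\rv r)$ consists of the $\rv r$-edges that are explicitly
required in order to falsify $\theta$.

\section{The Fragment and its Decision Procedure}\label{sec:main}

Let $\Fr$ be the set of terms given by
\[
P ::= \one \mid \rv r \mid -P \mid P\cup P \mid P\cap P \mid A\cmp P,
\qquad\text{where $A$ is positive or $A=\one$.}
\]
The $\frag$-fragment of \cite{CNO} is a subset of $\Fr$: it also restricts
the occurrences of $\one$ inside right arguments of compositions. From now
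on we fix a formula $xPy$ with $P\in\Fr$. Let $C$ consist of the subterms of
$P$ and their complements, and put $c=|C|$.

Compositions on a branch $\theta$ are decomposed by two rules:
\[
\begin{array}{rc@{\qquad}rc}
(;) & \tabrule{u(A\cmp S)y}{wSy,\ u(A\cmp S)y} &
({-};) & \tabrule{u(-(A\cmp S))y}{u(-A)w,\ w(-S)y}\\[3mm]
& \text{where }(u,w)\in h_\theta(A), & & \text{where }w\notin W_\theta.
\end{array}
\]
We call the variable $w$ of rule $({-};)$ \emph{generated}, and we record
its \emph{parent} $\pi(w)=u$ and its term $Q_w=-(A\cmp S)$. Neither $x$ nor
$y$ is generated.

Every rule takes terms of $C$ to terms of $C$, so all terms on a branch
belong to $C$. Moreover (compare \cite[Lemma 2]{CNO}),
\begin{equation}\label{eq:shape}
\begin{gathered}
\text{if $uRw\in\theta$ and $w\neq y$, then $w$ is generated,}\\
\text{$u=\pi(w)$, and $R$ contains no composition.}
\end{gathered}
\end{equation}
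Indeed, such a formula comes from a conclusion $u(-A)w$ of $({-};)$ by
Boolean rules, which keep both variables.

\begin{definition}\label{def:serve}
A generated variable $w$ \emph{serves} $u$ on $\theta$ if $uQ_wy\in\theta$
and, for every positive $B$ with $(\pi(w),w)\in h_\theta(B)$ and every term
$T$,
\[
u(B\cmp T)y\in\theta \quad\text{implies}\quad \pi(w)(B\cmp T)y\in\theta.
\]
In this case the formula $uQ_wy$ is \emph{blocked} on $\theta$.
\end{definition}

Informally, $u$ may then borrow the edge from $\pi(w)$ to $w$, because this
places no new demand on $w$. A generated variable always serves its parent,
so a formula already decomposed by $({-};)$ counts as blocked.

\subsection{The Decision Procedure}\label{sec:proc}

A branch $\theta$ is \emph{saturated} if the following conditions hold.
\begin{description}
\item[(S1)] If the premise of a Boolean rule is on $\theta$, so are all
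formulae of one of its alternatives.
\item[(S2)] If $u(A\cmp S)y\in\theta$ and $(u,w)\in h_\theta(A)$, then
$wSy\in\theta$.
\item[(S3)] Every formula $u(-(A\cmp S))y\in\theta$ is blocked on $\theta$.
\end{description}

The procedure starts from the tree $\{xPy\}$ and applies rules to leaves of
open branches, \emph{in any order}, under two restrictions:
\begin{description}
\item[(a)] on each branch a premise is used at most once or, in the case of
rule $(;)$, at most once for each $w$;
\item[(b)] rule $({-};)$ is not applied to a formula that is blocked on the
current branch.
\end{description}
If the tree becomes closed, the procedure returns it. It may also stop at
any saturated open branch, and it must do so when no rule can be applied.
It cannot get stuck: on an open branch, a formula violating one of
(S1)--(S3) is still in the leaf, and (a) and (b) permit the missing
application.

When it stops at a saturated open branch $\theta$, the procedure forms the
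partial map $f$ from $W_\theta^2$ to itself given by
\[
f(u,w)=
\begin{cases}
(u,y) & \text{if } w=y,\\
(\pi(w),w) & \text{if $w$ is generated and serves $u$ on $\theta$},\\
\text{undefined} & \text{otherwise}.
\end{cases}
\]
It returns $\theta$, the model $\mathcal M_\theta=(W_\theta,m_\theta)$ with
\[
m_\theta(\rv r)=f^{-1}(h_\theta(\rv r)),
\]
and a valuation $v_\theta$ that is the identity on $W_\theta$.

\subsection{Termination of the Procedure}

\begin{theorem}[Termination]\label{thm:term}
For $P\in\Fr$, every run of the procedure on $xPy$ terminates, and every
branch it constructs has at most $k=2+c\,2^c$ object variables.
\end{theorem}
\begin{proof}
Label each generated variable $w$ of a branch by the pair $(Q_w,L_w)$, where
$L_w\subseteq C$ is the set of terms $R$ such that $\pi(w)Ry$ was on the
branch just before $w$ was generated. Suppose that a later variable $w'$ of
the branch has the same label. Just before $w'$ was generated, for each
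formula $\pi(w')Ry$ on the branch, $\pi(w)Ry$ was on the branch too. As
$Q_w=Q_{w'}$, the variable $w$ served $\pi(w')$ and the premise
$\pi(w')Q_{w'}y$ was blocked, contrary to (b).

The labels are therefore distinct, and the branch has at most $k$ variables.
So it has at most $ck^2$ formulae and, by (a), at most $ck^3$ rule
applications. The tree is binary and of bounded depth, and each application
enlarges it. \qed
\end{proof}

\subsection{Correctness of the Procedure}

\begin{lemma}\label{lem:truth}
If $\theta$ is open and saturated, then $\mathcal M_\theta$ and $v_\theta$
falsify every formula on $\theta$.
\end{lemma}
\begin{proof}
Write $m,h$ for $m_\theta,h_\theta$. By Lemma~\ref{lem:pre},
\begin{equation}\label{eq:pull}
m(B)=f^{-1}(h(B))\qquad\text{for every positive $B$.}
\end{equation}
We show by induction on the length of $R$ that $uRw\in\theta$ implies
$(u,w)\notin m(R)$. In the last two cases below, $w=y$ by \eqref{eq:shape}.

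\smallskip\noindent\emph{Literals.}
The case $R=-\one$ is trivial, and $R=\one$ cannot occur on an open branch.
By \eqref{eq:shape} we have $f(u,w)=(u,w)$, so $(u,w)\in m(\rv r)$ if and
only if $u(-\rv r)w\in\theta$. This settles $R=-\rv r$. It also settles
$R=\rv r$: literals are never removed, so if $u(-\rv r)w$ were on $\theta$,
both literals would be in its leaf and $\theta$ would be closed.

\smallskip\noindent\emph{Premises of Boolean rules.}
By (S1) and the induction hypothesis, all formulae of one alternative are
falsified. Hence so is the premise.

\smallskip\noindent\emph{Case $R=A\cmp S$.}
Let $(u,z)\in m(A)$. It suffices to show that $zSy\in\theta$, for then
$(z,y)\notin m(S)$ by induction. If $A=\one$, this is (S2). Otherwise, by
\eqref{eq:pull}, $f(u,z)$ is a pair $(u',z)\in h(A)$. Either $u'=u$, or
$u'=\pi(z)$ and $z$ serves $u$. In both cases $u'(A\cmp S)y\in\theta$, and
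(S2) gives $zSy\in\theta$.

\smallskip\noindent\emph{Case $R=-(A\cmp S)$.}
By (S3), some $z$ with $Q_z=R$ serves $u$. The formulae $\pi(z)(-A)z$ and
$z(-S)y$ are on $\theta$, so $(\pi(z),z)\in m(A)$ and $(z,y)\in m(S)$ by
induction. Then $(u,z)\in m(A)$: this is trivial for $A=\one$, and otherwise
follows from \eqref{eq:pull}, because $f(u,z)=f(\pi(z),z)$. Hence
$(u,y)\in m(A\cmp S)$. \qed
\end{proof}

\begin{theorem}\label{thm:valid}
If $P\in\Fr$ and $xPy$ is valid, then every run of the procedure returns a
closed tree for $xPy$.
\end{theorem}
\begin{proof}
The run terminates by Theorem~\ref{thm:term}. It cannot return a saturated
open branch, since by Lemma~\ref{lem:truth} the formula $xPy$ would then be
falsified. \qed
\end{proof}

The converse is the usual soundness argument.

\begin{theorem}\label{thm:nonvalid}
If $P\in\Fr$ and $xPy$ is not valid, then every run of the procedure returns
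a saturated open branch $\theta$. The model $\mathcal M_\theta$ has at most
$2+c\,2^c$ elements and, with $v_\theta$, falsifies every formula on
$\theta$, including $xPy$.
\end{theorem}
\begin{proof}
The initial branch is falsifiable. Suppose that $(U,m)$ and $v$ falsify a
branch $\eta$ to which a rule is applied. We check that one of the resulting
branches is falsifiable. For Boolean rules this was noted in
Sect.~\ref{sec:logic}.

For rule $({-};)$ we have $(v(u),v(y))\in m(A\cmp S)$. Redefine $v$ at the
new variable $w$ to be an intermediate element; both conclusions are then
falsified.

For rule $(;)$ we have $(u,w)\in h_\eta(A)$. Since the literals of $\eta$
are falsified, $v\times v$ maps each $h_\eta(\rv r)$ into $m(\rv r)$. Hence
$(v(u),v(w))\in m(A)$, by Lemma~\ref{lem:pre} or because $A=\one$. As
$u(A\cmp S)y$ is falsified, so is $wSy$.

Thus the tree always has a falsifiable branch and never closes.
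Theorem~\ref{thm:term} and Lemma~\ref{lem:truth} give the rest. \qed
\end{proof}

\begin{corollary}
The procedure decides validity of the formulae $xPy$ with $P\in\Fr$. In
particular, it decides the $\frag$-fragment.
\end{corollary}

\subsection{Comparison with the Original Procedure}

The proof is now complete. We check that it also yields Theorems 1--3 of
\cite{CNO} for the procedure defined there, which fixes one order of rule
applications and differs from ours in the following details.

\paragraph{Side conditions.}
For positive $B$, a formula $u(B\cmp S)y$ is decomposed in \cite{CNO} with
those $w$ for which $u(-B)w$ has a ``$\mathsf{Bool}$-construction'' from the
branch. For $B=\rv r$ this means $u(-\rv r)w\in\theta$. It holds for
$B_1\cup B_2$ exactly when it holds for $B_1$ or $B_2$, and for
$B_1\cap B_2$ exactly when it holds for both. So it means
$(u,w)\in h_\theta(B)$, and the two composition rules of \cite{CNO} are the
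cases $A=B$ and $A=\one$ of $(;)$. The same translation, applied to the
literals $\pi(w)(-\rv r)w$ on the branch, turns their blocking condition for
$u(-(B\cmp S))y$ into Definition~\ref{def:serve}.

\paragraph{Shortcuts for $\one$.}
Literals $u(-\one)w$ are left implicit in \cite{CNO}; writing them out has no
effect on a run. Also, a formula $x(-(\one\cmp S))y$ is left undecomposed if
$S=\one$ or if $z(-S)y\in\theta$ for a generated $z$. This includes every
case in which it is blocked, so (b) is respected. Such a formula may be
exempted from (S3): in Lemma~\ref{lem:truth} it is falsified outright if
$S=\one$, and by the induction hypothesis for $z(-S)y$ otherwise.

\paragraph{The countermodel.}
The edges of the model in \cite{CNO} are those of $h_\theta$, together with
stored copies of a blocker's edges for each formula left undecomposed by
blocking. This amounts to restricting the domain of $f$. The proof of
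Lemma~\ref{lem:truth} applies to any restriction that keeps the pairs
$(u,y)$, the pairs $(\pi(w),w)$, and, for each blocked formula $uQy$, a pair
$(u,z)$ such that $Q_z=Q$ and $z$ serves $u$.

\begin{remark}\label{rem:stale}
A block may lapse as the branch grows, and the copies stored for it must
then be discarded, as the proof in \cite{CNO} tacitly assumes. For example,
let $D=-(\rv s\cmp\rv q)$ and
\[
P=D\cup(\rv s\cmp\rv p)\cup(-\rv r)\cup
\bigl(\rv r\cmp(D\cup(-\rv r)\cup(\rv r\cmp(\rv s\cmp(-\rv p))))\bigr).
\]
In the order of \cite{CNO}, processing $x$ yields $x(-\rv s)w$ and
$w\rv py$. Later $yDy$ is found to be blocked, and $y(-\rv s)w$ is stored.
Only then does $y(\rv s\cmp(-\rv p))y$ appear. The branch stays open, but no
model with an $\rv s$-edge from $y$ to $w$ falsifies both this formula and
$w\rv py$. Defining $f$ on the final branch avoids this bookkeeping.
\end{remark}

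\section{Conclusions and Future Work}\label{sec:concl}

The dual tableau of \cite{CNO} terminates because generated variables have
distinct labels, and its saturated open branches have countermodels because
positive terms commute with preimages. Neither fact depends on the order of
the rules or on where $\one$ occurs in right arguments of compositions.

Preimages also commute with set difference. This suggests using the same
model for left arguments such as $(\rv r_1\cup\rv s)\cap(-\rv r_2)$, which
would express the inclusion $\rv r_1\cup\rv s\subseteq\rv r_2$ proposed as a
next step in \cite{CNO}. Such terms are not monotone, so rule $(;)$ would
have to be changed. We have not treated that extension here.

\begin{thebibliography}{9}

\bibitem{BS}
F. Baader, U. Sattler.
\newblock An overview of tableau algorithms for description logics.
\newblock {\em Studia Logica} 69:5--40, 2001.

\bibitem{CNO}
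D. Cantone, M. Nicolosi Asmundo, E. Or{\l}owska.
\newblock A dual tableau-based decision procedure for a relational logic
with the universal relation (extended version).
\newblock arXiv:1802.07508, 2018.

\bibitem{GKV}
E. Gr\"adel, P. G. Kolaitis, M. Y. Vardi.
\newblock On the decision problem for two-variable first-order logic.
\newblock {\em Bulletin of Symbolic Logic} 3(1):53--69, 1997.

\bibitem{KSS}
M. Kaminski, S. Schneider, G. Smolka.
\newblock Terminating tableaux for graded hybrid logic with global
modalities and role hierarchies.
\newblock {\em Logical Methods in Computer Science} 7(1:5):1--21, 2011.

\bibitem{KS}
M. Kaminski, G. Smolka.
\newblock Terminating tableau systems for hybrid logic with difference and
converse.
\newblock {\em Journal of Logic, Language and Information}
18(4):437--464, 2009.

\bibitem{Mor}
M. Mortimer.
\newblock On languages with two variables.
\newblock {\em Zeitschrift f\"ur mathematische Logik und Grundlagen der
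Mathematik} 21:135--140, 1975.

\bibitem{OG}
E. Or{\l}owska, J. Goli\'nska-Pilarek.
\newblock {\em Dual Tableaux: Foundations, Methodology, Case Studies}.
\newblock Trends in Logic, Springer, 2011.

\bibitem{ST}
R. A. Schmidt, D. Tishkovsky.
\newblock Using tableau to decide description logics with full role negation
and identity.
\newblock arXiv:1208.1476, 2012.

\end{thebibliography}
\end{document}
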